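# On-line Regret Bounds as Penalties and the Validity of the Complexity Approximation Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper shows that an on-line regret bound, multiplied by any constant greater than one, is a statistically valid penalty: the hypothesis minimizing the penalized loss satisfies an oracle inequality. This holds for the logarithmic loss and related games, for every class of oblivious hypotheses and whatever algorithm gave the bound. It extends the Barron–Cover theorem from two-part codes to all universal codes. In particular, the squared Hellinger risk of maximum likelihood in any well-specified model is at most four times the minimax coding regret per observation. The smooth mixable binary games for which the principle holds are identified exactly.

## 1 INTRODUCTION

Paper [VG99] proposes the Complexity Approximation Principle (CAP), which selects the hypothesis giving the smallest upper bound on the predictive complexity of the data. Paper [GKV04] stresses that any such bound may serve. It proves a regret bound for an on-line kernel algorithm, sets the algorithm aside, and minimizes the bound to choose a kernel and a regression function.

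Neither the regret bound nor the usual on-line to batch conversions show that this choice is good. They concern the predictions of the on-line algorithm, which CAP never uses. The same gap exists for the logarithmic loss, where CAP becomes the Minimum Description Length (MDL) principle. Paper [BC91] justifies MDL for two-part codes over countable classes. Its extensions to other codes require a statistical condition in addition to the existence of the code.

This paper shows that no additional condition is needed. Running the on-line algorithm on the data proves only that no hypothesis has a penalized loss much below the loss of the truth. A distant hypothesis could still tie with the truth. In Subsect. 3.1 we exclude this by running the algorithm on *diluted* data, in which some outcomes are replaced by draws from its own predictions.

The main result is Theorem 1 in Subsect. 3.2. It allows adaptively chosen signals, and bounds that depend on the signals, as the one in [GKV04] does. Earlier work is discussed in Subsect. 3.3. Sect. 4 applies the theorem to maximum likelihood, MDL, kernel methods and the square loss. Sect. 5 shows that the multiplier cannot be dropped and proves the converse for binary games.

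## 2 PRELIMINARIES

### 2.1 Protocol

A game consists of an outcome space $\Omega$, a prediction space $\Gamma$ and a loss function $\lambda:\Omega\times\Gamma\to(-\infty,+\infty]$. Signals come from a space $X$. A strategy $\mathfrak A$ acts as follows.

**Protocol 1.**
```
FOR t = 1, 2, ...
    𝔄 reads x_t ∈ X;
    𝔄 outputs γ_t ∈ Γ;
    𝔄 reads y_t ∈ Ω and suffers λ(y_t, γ_t);
END FOR
```

Its total loss on $S=((x_1,y_1),\dots,(x_T,y_T))$ is denoted by $\mathrm{Loss}_{\mathfrak A}(S)$. A *hypothesis* $h\in\mathcal H$ is an oblivious strategy: it predicts $h(x_t)$, which lies in a fixed set $\Gamma_0\subseteq\Gamma$. All strategies, estimators and other maps are assumed to be measurable.

### 2.2 Regret bounds

**Definition 1.** A function $\mathrm{pen}_T(h)=\mathrm{pen}(h;x_1,\dots,x_T)\in[0,+\infty]$ is a *regret bound* if some strategy $\mathfrak A$ satisfies

$$\mathrm{Loss}_{\mathfrak A}(S)\le \mathrm{Loss}_h(S)+\mathrm{pen}_T(h) \tag{1}$$

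for all sequences $S$ and all $h\in\mathcal H$.

The bound may depend on the signals but not on the outcomes. Infinite values accommodate bounds for a single horizon or a single sequence of signals. The strategy need not be computable. Since predictive complexity majorizes the loss of a strategy, every bound of this form on predictive complexity is a regret bound.

*CAP with multiplier $\kappa$* chooses an $\hat h$ minimizing $\mathrm{Loss}_h(S)+\kappa\,\mathrm{pen}_T(h)$.

### 2.3 Balanced games

We say that $\gamma$ *dominates* $\gamma'$ if $\lambda(y,\gamma)$ is finite whenever $\lambda(y,\gamma')$ is. Fix a pseudometric $d\le1$ on $\Gamma$ and a class of *admissible* distributions on $\Omega$.

**Definition 2.** The game is *balanced* with constants $0<\eta<\beta$ and slack $s\ge0$ if the following conditions hold.

(i) For every admissible $P$ there is $f\in\Gamma$, with $P$-almost surely finite loss, such that for all $\gamma\in\Gamma$
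$$\mathbf E_{y\sim P}\,e^{\eta(\lambda(y,f)-\lambda(y,\gamma))}\le e^{-d^2(f,\gamma)} .$$

(ii) For every $\gamma\in\Gamma$ there is a distribution $P_\gamma$, under which $\gamma$ has almost surely finite loss, such that for all $\gamma'\in\Gamma_0$ dominated by $\gamma$
$$\mathbf E_{y\sim P_\gamma}\,e^{\beta(\lambda(y,\gamma)-\lambda(y,\gamma'))}\ge e^{d^2(\gamma,\gamma')-s} .$$

Condition (i) is a standard consequence of mixability. Condition (ii) asks for the opposite inequality at a larger learning rate. We use three kinds of games.

In the *logarithmic game*, predictions and admissible distributions are probability densities with respect to a $\sigma$-finite measure $\mu$, and $\lambda(y,\gamma)=-\ln\gamma(y)$. We write $\mathrm{Hel}^2(p,q)=1-\int\sqrt{pq}\,d\mu$, and KL for the Kullback–Leibler divergence.

A *smooth binary game* has $\Omega=\{0,1\}$, $\Gamma=[0,1]$ and
$$\lambda(1,p)=\int_p^1\frac{c(u)}{u}\,du,\qquad \lambda(0,p)=\int_0^p\frac{c(u)}{1-u}\,du ,$$
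where $c$ is positive and continuous on $(0,1)$. It is mixable if and only if $c_+=\sup c$ is finite [Vov90, HKW98]. Put $c_-=\inf c$. The logarithmic loss has $c=1$, and the Brier loss $(y-p)^2$ has $c(u)=2u(1-u)$.

The *square-loss game* has $\Omega=\Gamma=[-1,1]$ and $\lambda(y,\gamma)=(y-\gamma)^2$. Up to scaling and clipping of predictions, it is the game of [GKV04]. In the last two kinds of games all distributions are admissible.

**Lemma 1.** *The following games are balanced. In (a) and (b), $f$ is $P$ itself; in (c) and (d) it is the mean of $P$.*

| | Game | $d^2$ | $\eta$ | $\beta$ | $s$ |
|---|---|---|---|---|---|
| (a) | logarithmic, $\Gamma_0=\Gamma$ | $\mathrm{Hel}^2$ | $1/2$ | $3/2$ | $0$ |
| (b) | smooth binary, $0<c_-\le c_+<\infty$, $\Gamma_0=\Gamma$ | $(c_-/c_+)\mathrm{Hel}^2$ | $1/(2c_+)$ | $3/(2c_-)$ | $0$ |
| (c) | square-loss, $\Gamma_0=[-r,r]$, $r<1$ | $(\gamma-\gamma')^2/8$ | $1/4$ | $2/(1-r^2)$ | $0$ |
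| (d) | square-loss, $\Gamma_0=\Gamma$, any $\varepsilon\in(0,1]$ | $(\gamma-\gamma')^2/8$ | $1/4$ | $4/\varepsilon$ | $8\varepsilon$ |

The proof is given in Appendix A.

From now on the data are random. There is a filtration $(\mathcal F_t)$ such that $x_t$ is $\mathcal F_{t-1}$-measurable, $y_t$ is $\mathcal F_t$-measurable, and the conditional distribution of $y_t$ given $\mathcal F_{t-1}$ is admissible. Let $f_t$ be the prediction that (i) assigns to this distribution, and put $\mathrm{Loss}_f=\sum_{t\le T}\lambda(y_t,f_t)$. The $f_t$ need not come from a hypothesis.

## 3 REGRET BOUNDS AS PENALTIES

### 3.1 The diluted run

Consider a balanced game and a strategy $\mathfrak A$ satisfying (1). Put $\pi=\eta/\beta$. Given the data, we run $\mathfrak A$ on the true signals and on modified outcomes $z_t$, using independent randomization.

**Protocol 2 (diluted run).**
```
FOR t = 1, 2, ...
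    give x_t to 𝔄 and receive γ_t;
    with probability π set z_t := y_t,
        otherwise draw z_t from P_{γ_t};
    give z_t to 𝔄 as the outcome;
END FOR
```

This run occurs only in the proof. Its predictions are scored on the true outcomes, while (1) is applied to the modified ones. The next lemma connects the two. Put $\omega=(1-\pi)/(2-\pi)$.

**Lemma 2.** *Let $f\in\Gamma$ and $\gamma'\in\Gamma_0$ have finite losses on an outcome $y$, and let $\gamma$ dominate $\gamma'$. If $z\sim\pi\delta_y+(1-\pi)P_\gamma$, then*
$$e^{\eta(\lambda(y,f)-\lambda(y,\gamma))+d^2(f,\gamma)}\;\mathbf E\,e^{\beta(\lambda(z,\gamma)-\lambda(z,\gamma'))}
\;\ge\; e^{\eta(\lambda(y,f)-\lambda(y,\gamma'))+\omega d^2(f,\gamma')-(1-\pi)s}.$$

*Proof.* By (ii), the weighted inequality of arithmetic and geometric means, and $\pi\beta=\eta$,
$$\begin{aligned}
\mathbf E\,e^{\beta(\lambda(z,\gamma)-\lambda(z,\gamma'))}
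&\ge\pi e^{\beta(\lambda(y,\gamma)-\lambda(y,\gamma'))}+(1-\pi)e^{d^2(\gamma,\gamma')-s}\\
&\ge e^{\eta(\lambda(y,\gamma)-\lambda(y,\gamma'))+(1-\pi)(d^2(\gamma,\gamma')-s)} .
\end{aligned}$$
After multiplication by the first factor, the finite term $\lambda(y,\gamma)$ cancels. The triangle and Cauchy–Schwarz inequalities give $d^2(f,\gamma)+(1-\pi)d^2(\gamma,\gamma')\ge\omega\,d^2(f,\gamma')$. □

The right-hand side does not involve $\gamma$. This is why we need no information about $\mathfrak A$ beyond (1).

### 3.2 Upper bound

**Theorem 1.** *Let $\mathrm{pen}$ be a regret bound in a balanced game, and let $1<\kappa\le\beta/\eta$. There is a nonnegative supermartingale $W$ with $W_0=1$ such that, almost surely, the estimate*

$$\sum_{t=1}^Td^2(h(x_t),f_t)\le\frac{2\beta-\eta}{\kappa-1}\left(\mathrm{Loss}_h-\mathrm{Loss}_f+\kappa\,\mathrm{pen}_T(h)+\frac{\ln W_T}{\eta}\right)+2sT \tag{2}$$

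*holds simultaneously for all $T$ and all $h\in\mathcal H$ with finite loss and penalty.*

*Proof.* Let $\gamma_t$ be the predictions in the diluted run. Let $\widetilde{\mathbf E}$ denote expectation over its randomization, with the data held fixed. Define
$$C_T=\prod_{t=1}^Te^{\eta(\lambda(y_t,f_t)-\lambda(y_t,\gamma_t))+d^2(f_t,\gamma_t)},\qquad U_T=\widetilde{\mathbf E}\,C_T .$$
The prediction $\gamma_t$ is determined by $\mathcal F_{t-1}$ and the randomization. By (i) and Fubini's theorem, $U$ is a nonnegative supermartingale with $U_0=1$. It does not depend on $h$.

We next bound $U_T$ from below. Fix the data, with $\mathrm{Loss}_f$ finite, and fix $T$ and $h$ as in the statement. For $0\le t\le T$ put
$$B_t=\exp\Big(\beta\sum_{i\le t}\big(\lambda(z_i,\gamma_i)-\lambda(z_i,h(x_i))\big)\Big)$$
if $h$ has finite loss on $z_1,\dots,z_t$, and put $B_t=0$ otherwise. Applying (1) to the diluted sequence gives $B_T\le e^{\beta\,\mathrm{pen}_T(h)}$.

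If $h$ has finite loss on $z_1,\dots,z_{t-1}$, then $\gamma_t$ dominates $h(x_t)$. Indeed, take any $y$ with $\lambda(y,h(x_t))<\infty$. Extend $z_1,\dots,z_{t-1},y$ to length $T$ by outcomes on which $h$ has finite loss; these exist by (ii). By (1), $\mathfrak A$ has finite loss on this sequence, so $\lambda(y,\gamma_t)<\infty$.

Lemma 2 therefore yields
$$\widetilde{\mathbf E}\,[C_tB_t\mid z_1,\dots,z_{t-1}]\ge C_{t-1}B_{t-1}\,
e^{\eta(\lambda(y_t,f_t)-\lambda(y_t,h(x_t)))+\omega d^2(f_t,h(x_t))-(1-\pi)s},$$
the case $B_{t-1}=0$ being trivial. The last factor does not depend on the randomization, so the inequality can be iterated. Write $\Delta=\mathrm{Loss}_h-\mathrm{Loss}_f$, and let $\Sigma$ be the left-hand side of (2). Since $U_T\ge e^{-\beta\,\mathrm{pen}_T(h)}\widetilde{\mathbf E}\,[C_TB_T]$, we obtain

$$\ln U_T\ge-\eta\Delta-\beta\,\mathrm{pen}_T(h)+\omega\Sigma-(1-\pi)sT. \tag{3}$$

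It remains to reduce the coefficient of the penalty. Run $\mathfrak A$ on the undiluted data and put $V_T=e^{\eta(\mathrm{Loss}_f-\mathrm{Loss}_{\mathfrak A})}$. This is a supermartingale by (i), and (1) gives

$$\ln V_T\ge-\eta\Delta-\eta\,\mathrm{pen}_T(h). \tag{4}$$

Let $\theta=(\kappa-1)\eta/(\beta-\eta)\in(0,1]$ and $W=\theta U+(1-\theta)V$. By concavity of the logarithm, (3) and (4) imply
$$\ln W_T\ge-\eta\big(\Delta+\kappa\,\mathrm{pen}_T(h)\big)+\theta\omega\Sigma-\theta(1-\pi)sT .$$
Finally, $\theta\omega=(\kappa-1)\eta/(2\beta-\eta)$ and $(1-\pi)/\omega\le2$. □

For $\kappa>\beta/\eta$, inequality (2) holds with the leading constant for $\kappa=\beta/\eta$, because penalties are nonnegative.

Following [BC91], define the *resolvability*
$$\rho_T=\inf_{h\in\mathcal H}\mathbf E\big[\mathrm{Loss}_h-\mathrm{Loss}_f+\kappa\,\mathrm{pen}_T(h)\big].$$

**Corollary 1.** *Under the conditions of Theorem 1, CAP with multiplier $\kappa$ satisfies*

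$$\mathbf E\sum_{t=1}^Td^2(\hat h(x_t),f_t)\le\frac{2\beta-\eta}{\kappa-1}\,\rho_T+2sT. \tag{5}$$

*Proof.* Apply (2) to $\hat h$, replace its penalized loss by that of any fixed $h$, and use $\ln W_T\le W_T-1$. □

There is also a version in probability. By Ville's inequality, with probability at least $1-\delta$ we may replace $\ln W_T$ in (2) by $\ln(1/\delta)$ for all $T$ at once.

**Corollary 2.** *Suppose in addition that the pairs $(x_t,y_t)$ are i.i.d., so that $f_t=f(x_t)$, and that $\mathrm{pen}_T$ does not depend on the signals. Then, for an independent signal $x$, the quantity $\frac T2\mathbf E\,d^2(\hat h(x),f(x))$ is at most the right-hand side of (5).*

*Proof.* Consider the game without signals whose outcomes are pairs $(x,y)$ and whose predictions are maps $\gamma:X\to\Gamma$, with loss $\lambda(y,\gamma(x))$. The regret bound carries over to this game. Declare only the true distribution admissible. Let $P_\gamma$ draw $x$ from its true distribution and then $y$ from $P_{\gamma(x)}$.

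This game is balanced with the same constants for the squared distance $\frac12\mathbf E_xd^2(\gamma(x),\gamma'(x))$. Condition (i) follows from $e^{-u}\le1-u/2$ on $[0,1]$, and (ii) follows from Jensen's inequality. Apply Corollary 1. □

### 3.3 Comparison with earlier results

If $\mathcal H$ is countable and $\sum_he^{-\mathrm{pen}(h)}\le1$, then Corollary 1 for the logarithmic game is, up to its constant, the theorem of [BC91] as refined in [Zha06]. That proof sums over the hypotheses, which is impossible under (1) alone.

Papers [BHLL08, CB14] treat uncountable classes through countable covers. They give one condition under which a penalty is a code length and another under which it yields a risk bound, and they verify these in examples. Theorem 1 shows that being a code length always suffices.

Paper [GM19] bounds the risk by the Shtarkov integral of a family tempered towards the unknown distribution. The ordinary Shtarkov integral appears when there is no tempering, and that case gives no Hellinger bound. For the Gaussian location model the two integrals can be compared by the contraction theorem of [Mou23]. To our knowledge, no bound in terms of the ordinary integral was available for general models. The classical bounds for maximum likelihood use bracketing entropy [WS95].

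Papers [RS14, FRS15, RS17] relate regret bounds to martingale inequalities, and (4) is an inequality of their type. The new step is (3), which produces the distance between $h$ and the truth. The conversions in [CBCG04, AYPS12] build an estimate or a confidence set from the predictions of the on-line algorithm, so they require running it.

## 4 COMPLEXITY APPROXIMATION

### 4.1 Maximum likelihood and MDL

Let $y_1,\dots,y_T$ be i.i.d. with density $f$. For a set $\mathcal H$ of densities, the minimax coding regret is [Sht87]
$$R_T(\mathcal H)=\ln\int\sup_{h\in\mathcal H}\prod_{t=1}^Th(y_t)\,d\mu^T ,$$
where we assume that the supremum is measurable.

**Corollary 3.** *Let $1<\kappa\le3$. Suppose that $\mathrm{pen}(h)\ge0$ and that some probability density $Q$ on $\Omega^T$ satisfies $Q\ge e^{-\mathrm{pen}(h)}\prod_th(y_t)$ for all $h\in\mathcal H$. Then the minimizer $\hat h$ of $-\sum_t\ln h(y_t)+\kappa\,\mathrm{pen}(h)$ satisfies*
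$$\mathbf E\,\mathrm{Hel}^2(\hat h,f)\le\frac5{2(\kappa-1)}\inf_{h\in\mathcal H}\left(\mathrm{KL}(f\|h)+\frac{\kappa\,\mathrm{pen}(h)}T\right).$$
*In particular, if $f\in\mathcal H$, every maximum likelihood estimator satisfies*
$$\mathbf E\,\mathrm{Hel}^2(\hat h,f)\le\frac{4R_T(\mathcal H)}T .$$

*Proof.* Apply Corollary 1 and Lemma 1(a) to the strategy that predicts with the conditional densities of $Q$. A marginal of $Q$ may be infinite on a null set that does not depend on $h$. We use arbitrary positive values there. This preserves domination, and both runs avoid that set almost surely, so the proof of Theorem 1 is unaffected.

For the second claim, let $Q$ be the normalized maximum likelihood density, and take $\mathrm{pen}=R_T(\mathcal H)$ and $\kappa=3$. The resulting constant is $15/4$. □

The corollary also covers model selection by normalized maximum likelihood [Ris96]. Given models $\mathcal H_1,\mathcal H_2,\dots$ with finite regrets and weights $w_m>0$ summing to one, take $\mathrm{pen}(h)=R_T(\mathcal H_m)+\ln(1/w_m)$ on $\mathcal H_m$. The models need not be smooth or finite-dimensional, and their likelihood ratios need not be bounded.

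### 4.2 Kernel methods

Let $\mathcal K_1,\mathcal K_2,\dots$ be kernels with reproducing kernel norms $\|\cdot\|_m$ and Gram matrices $\mathbf K_m$. For binary outcomes, let the hypothesis $(m,g)$ predict $1/(1+e^{-g(x)})$. Paper [SKF08] shows that the Gaussian process strategy has logarithmic regret at most $\frac12\|g\|_m^2+\frac12\ln\det(I+\mathbf K_m/4)$. Mixing over $m$ adds $\ln(1/w_m)$.

Corollary 1 now gives an oracle inequality for the joint choice of the kernel and the function by this penalty. The signals may be chosen adaptively, and the constant $5/(2(\kappa-1))$ does not depend on the range of $g$.

The regression penalty of [GKV04] admits a simpler argument, in the spirit of [RS14]. Multiplied by $(1+2v)^2$, where $v>0$, it is a regret bound for outcomes in $[-1-2v,1+2v]$. We may therefore feed the algorithm the stretched outcomes $y_t+v(y_t-f_t)$. On these its expected loss is at least that of $f$, whence
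$$0\le\mathbf E\Big[(1+v)(\mathrm{Loss}_{\hat h}-\mathrm{Loss}_f)-v\sum_t(\hat h(x_t)-f_t)^2+(1+2v)^2\mathrm{pen}_T(\hat h)\Big].$$
With $\kappa=(1+2v)^2/(1+v)$, the expected total squared error is at most $(1+1/v)\rho_T$. Stretching is unavailable for the logarithmic loss, and for bounds known only on the actual range of the outcomes.

### 4.3 Arbitrary bounds for the square loss

**Corollary 4.** *Let $\mathrm{pen}$ be any regret bound in the square-loss game, and let $1<\kappa\le3$. Then*
$$\mathbf E\sum_{t=1}^T(\hat h(x_t)-f_t)^2\le192\sqrt{\frac{T\rho_T}{\kappa-1}} .$$
*If the hypotheses take values in $[-r,r]$ with $r<1$, the right-hand side may be replaced by $32\rho_T/((1-r^2)(\kappa-1))$.*

*Proof.* Corollary 1 and Lemma 1(d) give the bound $64\rho_T/((\kappa-1)\varepsilon)+128\varepsilon T$. Take $\varepsilon^2=\rho_T/((\kappa-1)T)$, or let $\varepsilon\to0$ if $\rho_T=0$. If this value exceeds one, the claim is trivial. The second statement follows from Lemma 1(c). □

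Thus the average error tends to zero whenever $\rho_T=o(T)$.

## 5 LIMITS OF THE PRINCIPLE

Consider a smooth mixable binary game. For a small $g>0$ choose $0<a_0<\frac12<a_1<1$ such that

$$\lambda(y,a_y)=\lambda(y,\tfrac12)-g,\qquad y=0,1. \tag{6}$$

First we show that the multiplier is necessary. Let $x_t=t$ and let the outcomes be fair coin tosses. Give penalty $1$ to the true hypothesis $f\equiv\frac12$, and penalty $gT$ to every hypothesis with values in $\{a_0,a_1\}$. The strategy that always predicts $\frac12$ satisfies (1). Yet CAP with $\kappa=1$ chooses the hypothesis that memorizes the outcomes, and its error is linear in $T$.

For $\kappa>1$, Lemma 1(b) gives an error of order $\rho_T$ whenever $c_->0$. The next theorem shows that this condition is necessary.

**Theorem 2.** *Consider a smooth mixable binary game with $c_-=0$. There are constants $R,\alpha>0$ with the following property. For every $k\ge2$ there are a sequence of signals and a finite class $\mathcal H$ containing the true hypothesis $f$ such that*

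- *the constant $R$ is a regret bound on this sequence of signals;*
- *with probability at least $1/2$, every minimizer of $\mathrm{Loss}_h$ differs from $f$ by at least $\alpha$ on $k$ trials.*

*Hence no multiplier gives an error of order $\rho_T$ for all regret bounds.*

The condition $c_->0$ is also the criterion in [Vov15] for a loss function to be *fundamental*, a notion defined there through algorithmic randomness.

*Proof.* Put $w(u)=c(u)/(u(1-u))$. If ones occur with frequency $q$, the average loss of the prediction $p$ exceeds that of $q$ by

$$D(q,p)=\int_q^p(u-q)\,w(u)\,du. \tag{7}$$

We use the following fact [Vov90, HKW98]. If $c\le\varepsilon$ on an interval, the Aggregating Algorithm merges $N$ experts predicting in that interval with regret at most $\varepsilon\ln N$.

*A single trial.* Put $\sigma_0=-1$ and $\sigma_1=1$. We claim that, if $g$ in (6) is small enough, then for every $u\in[-1,1]$ there is a prediction $\gamma(u)$ with

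$$\lambda(y,\gamma(u))-\lambda(y,a_b)\le g(u-\sigma_b)^2\qquad\text{for all }y,b\in\{0,1\}. \tag{8}$$

Write $\ell_y=\lambda(y,\gamma)-\lambda(y,\frac12)$ and choose $\gamma$ so that $\ell_0-\ell_1=4gu$. Then $|\gamma-\frac12|=O(g|u|)$. Hence $\ell_0+\ell_1=2D(\frac12,\gamma)=O(g^2u^2)$, which is at most $2gu^2$ for small $g$. It follows that $\ell_y\le g(u-\sigma_y)^2-g$, and this is (8) for $b=y$. Clipping $\gamma$ to $[a_0,a_1]$ preserves these two inequalities and makes the other two trivial. Fix such a $g$, and put $\alpha=\min_b|a_b-\frac12|$.

*The class.* Let $\varepsilon=g/(8k\ln(k+1))$ and $g'=g(1-1/k)$. Choose $p\in(0,1)$ with $c(p)<\varepsilon$. For a large integer $L$, define $\tau>0$ by $Lw(p)\tau^2/2=g'$. Then $c<\varepsilon$ on $J=[p-\tau,p+\tau]$. Uniformly in $u,u'\in[-1,1]$,

$$L\,D(p+u\tau,p+u'\tau)=g'(u-u')^2+o(1)\qquad(L\to\infty). \tag{9}$$

There are $k$ rounds, each consisting of $L$ preliminary trials and one final trial. All signals are distinct. The outcomes are independent, and the true hypothesis $f$ equals $p$ on preliminary trials and $\frac12$ on final trials. The class consists of $f$ and the hypotheses $h_b$, $b\in\{0,1\}^k$. In round $j$, the hypothesis $h_b$ predicts $p+\sigma_{b_j}\tau$ on the preliminary trials and $a_{b_j}$ on the final one.

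*The regret.* On the preliminary trials of each round, merge $k+1$ equally spaced constants in $J$, including its endpoints. Let $q$ be the observed frequency of ones on these trials, and let $\bar q=p+u\tau$ be its projection onto $J$. On the final trial predict $\gamma(u)$.

By (9), our preliminary loss exceeds that of $\bar q$ by at most $\varepsilon\ln(k+1)+g/k^2+o(1)$. By (7), $D(q,p')-D(q,\bar q)\ge D(\bar q,p')$ for every $p'\in J$. So the preliminary loss of $h_b$ exceeds that of $\bar q$ by at least $g'(u-\sigma_{b_j})^2-o(1)$. Together with (8), this bounds our regret to $h_b$ in the round by
$$\varepsilon\ln(k+1)+g/k^2+4g/k+o(1).$$
For large $L$ the total over $k$ rounds is at most $5g$. Merging this strategy with $f$ gives the regret bound $R=5g+c_+\ln2$.

*The minimizer.* Let $b$ be the vector of final outcomes; it is independent of the preliminary outcomes. On the final trials $h_b$ gains exactly $kg$ over $f$. On the preliminary trials its excess loss has mean $kg'+o(1)$ and variance
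$$kL\,p(1-p)\,w(p)^2\tau^2+o(1)=2kg'c(p)+o(1).$$
Thus $\mathrm{Loss}_{h_b}-\mathrm{Loss}_f$ has mean $-g+o(1)$ and, for large $L$, variance at most $g^2/4$. By Chebyshev's inequality it is negative with probability at least $1/2$. In that case $f$ is not a minimizer, and every other hypothesis differs from $f$ by at least $\alpha$ on all $k$ final trials. □

For the Brier loss, (9) is exact, and we may take $L=\lceil16g/\varepsilon^2\rceil$ and $p=\tau$. Then $T=O(k^3\ln^2k)$. The regret bound extends to outcomes in $[0,1]$ by rounding them at random and averaging the predictions. So in the square-loss game with unrestricted hypotheses and bounded $\rho_T$, the worst total squared error of CAP lies between $T^{1/3-o(1)}$ and $O(T^{1/2})$. We have not determined the exact exponent.

## Appendix A: Proof of Lemma 1

(a) Write $A(p,q)=\int\sqrt{pq}\,d\mu$, so that $A\le e^{-\mathrm{Hel}^2}$. The expectation in (i) equals $A(f,\gamma)$. For (ii) take $P_\gamma=\gamma$. Since $\gamma$ dominates $\gamma'$, Jensen's inequality gives
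$$\mathbf E_\gamma(\gamma'/\gamma)^{3/2}=\mathbf E_{\gamma'}(\gamma'/\gamma)^{1/2}\ge\frac1{\mathbf E_{\gamma'}(\gamma/\gamma')^{1/2}}=\frac1{A(\gamma,\gamma')} .$$

The other cases use the variational formula

$$\ln\mathbf E_Pe^{F}=\max_{Q\ll P}\big(\mathbf E_QF-\mathrm{KL}(Q\|P)\big) \tag{10}$$

for distributions $P$ on two points.

(b) By (7), $c_-\mathrm{KL}(q\|p)\le D(q,p)\le c_+\mathrm{KL}(q\|p)$. The logarithm of the expectation in (i) is
$$\begin{aligned}
\max_{q\ll f}\big(\eta D(q,f)-\eta D(q,\gamma)-\mathrm{KL}(q\|f)\big)
&\le-\frac{c_-}{2c_+}\min_q\big(\mathrm{KL}(q\|f)+\mathrm{KL}(q\|\gamma)\big)\\
&=\frac{c_-}{c_+}\ln A(f,\gamma)\le-d^2(f,\gamma).
\end{aligned}$$
For (ii) take $P_\gamma=\gamma$, and take $Q=\gamma'$ in (10). The logarithm of the expectation is then at least
$$\beta D(\gamma',\gamma)-\mathrm{KL}(\gamma'\|\gamma)\ge\tfrac12\mathrm{KL}(\gamma'\|\gamma)\ge\mathrm{Hel}^2(\gamma,\gamma')\ge d^2(\gamma,\gamma').$$

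(c), (d) We have $\lambda(y,f)-\lambda(y,\gamma)=2(y-f)(\gamma-f)-(\gamma-f)^2$. By Hoeffding's lemma, the logarithm of the expectation in (i) is at most $(2\eta^2-\eta)(\gamma-f)^2=-(\gamma-f)^2/8$.

For (ii), let $Q_m$ be the distribution on $\{-1,1\}$ with mean $m$. Comparison with the $\chi^2$ divergence gives $\mathrm{KL}(Q_{m'}\|Q_m)\le(m'-m)^2/(1-m^2)$. Put $\xi=\gamma'-\gamma$.

In case (c), let $P_\gamma=Q_m$, where $m$ is $\gamma$ clipped to $[-r,r]$. Taking $Q=Q_{\gamma'}$ in (10) gives the lower bound $\beta\xi^2-\xi^2/(1-r^2)\ge\xi^2/8$.

In case (d), let $P_\gamma=Q_{(1-\varepsilon)\gamma}$ and $Q=Q_{(1-\varepsilon)\gamma'}$. Then $\mathrm{KL}(Q\|P_\gamma)\le\xi^2/\varepsilon$, and
$$\mathbf E_Q\big(\lambda(y,\gamma)-\lambda(y,\gamma')\big)=\xi^2-2\varepsilon\gamma'\xi\ge\xi^2/2-2\varepsilon^2 .$$
So (10) gives the lower bound $\xi^2/\varepsilon-8\varepsilon\ge\xi^2/8-8\varepsilon$. □
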